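\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newtheorem*{observation}{Observation}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\let\phi\varphi
\let\epsilon\varepsilon

\begin{document}

\title{Feedback vertex sets and the firing rate of a stochastic neural net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find, up to a constant factor, the expected number of discharges of each neuron in Coregliano's continuous time model, for finite nets with non-negative influences, no spontaneous firing, and potentials that start positive and decay to zero without reaching it. For strongly connected nets with power law wait times, the growth exponent is $\min\{\theta,1\}$, where $\theta$ is the least weight of a feedback vertex set. In particular, recognizing a zero firing rate is NP-complete. If moreover $\theta\le1$ and the wait times have exact power asymptotics with positive exponents, the neurons with positive potential at a late time form a feedback vertex set of least weight with probability tending to one.
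\end{abstract}

\maketitle

\section{Introduction}

Coregliano~\cite{Cor} introduced a continuous time version of the model of Galves and L\"ocherbach~\cite{GL} in which each neuron has its own law of potential decay. He proved that a net with non-negative influences fires forever exactly when it has a directed cycle of neurons that are sure to fire if left alone with positive potential. We ask how often a surviving net fires. One of his examples, reciprocal decay with a linear firing rate, has wait times with a power tail, so a net can survive and still have firing rate zero.

Our standing assumptions are that influences are non-negative, that a neuron has positive rate exactly when its potential is positive, and that potentials start positive and decay to zero without reaching it. The answer is then given by an experiment with independent neurons. Switch off all influences, give every neuron potential~$1$, and let $\xi$ be the first time at which the neurons that have fired contain a directed cycle of the original net. If the net is strongly connected, we prove that its expected number of discharges up to time $t$ has order
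\[
  \frac{t}{\EE\min\{\xi,t\}},
\]
and that it has a non-trivial stationary law if and only if $\EE\xi<\infty$. Theorem~\ref{thm:general} gives the order of the expected number of discharges for every neuron of an arbitrary digraph. No regularity of the wait time tails is needed for these results.

If the wait time of neuron $i$ has tail of order $t^{-\alpha_i}$, then $\xi$ has tail of order $t^{-\theta}$, where $\theta$ is the least value of $\sum_{i\in F}\alpha_i$ over the sets $F$ that meet every directed cycle. So, while death is decided by a test of acyclicity, recognizing a zero firing rate is NP-complete (Corollary~\ref{cor:np}).

In the final section we treat strongly connected nets with $\theta\le1$ whose tails are asymptotic to multiples of $t^{-\alpha_i}$, with $0<\alpha_i<\infty$. We find the limit law of the number of discharges. We also show that such a net solves the optimization problem that defines $\theta$: with probability tending to one, the set of neurons with positive potential at time $t$ is an optimal set $F$ (Theorem~\ref{thm:limit}).

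\section{Continuous time model}

In this section we recall the model, define the random variables in which the results are stated, and describe earlier work.

\subsection{The model}
Let $I$ be a set of $n$ neurons with influences $W_{i\to j}\ge0$, where $W_{i\to i}=0$. Let $D$ be the digraph on $I$ that has an arc from $i$ to $j$ when $W_{i\to j}>0$. Each neuron has a decay law $V_i\colon\RR_+^2\to\RR_+$ and a rate function $\phi_i\colon\RR_+\to\RR_+$. We assume the following throughout.
\begin{enumerate}
\item The function $V_i(u,t)$ is continuous, non-decreasing in $u$ and non-increasing in $t$, with $V_i(u,0)=u$ and $V_i(u,s+t)=V_i(V_i(u,s),t)$.
\item If $u>0$, then $V_i(u,t)>0$ for all $t$, and $V_i(u,t)\to0$ as $t\to\infty$.
\item The function $\phi_i$ is non-decreasing, and $\phi_i(u)=0$ exactly when $u=0$.
\end{enumerate}
Continuity and condition (2) are not required in~\cite{Cor}, but they hold for all the decays $V'=-\mu V^\gamma$, $\gamma\ge1$, studied there.

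The vector of potentials $U_t\in\RR_+^I$ is right-continuous in $t$ and follows the decay laws between discharges. Neuron $i$ fires at rate $\phi_i(U_{t-}(i))$. Its potential is then reset to $0$, and each other neuron $j$ gains $W_{i\to j}$. The initial potentials $a(i)$ are fixed and positive, and we write $\PP_u$ and $\EE_u$ when the net starts from another state $u$. The \emph{support} $\supp u$ of a state is its set of positive coordinates. We will often use that a neuron with potential at least $v$ has potential at least $V_i(v,s)$ after a further time $s$, unless it has fired meanwhile.

The process can be built from independent exponential variables $e_{i,l}$ of mean~$1$, which we call \emph{thresholds}. Neuron $i$ fires for the $l$-th time when the integral of its rate since its previous discharge (or since time $0$) reaches $e_{i,l}$. By lack of memory, this gives the same strong Markov process as the algorithm of~\cite{Cor}. Almost surely no two discharges coincide.

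Let $N_i(t)$ be the number of discharges of $i$ up to time $t$, and let $N=\sum_iN_i$. Let $T_k$ be the time of the $k$-th discharge of the net, with $T_0=0$ and with $T_k=\infty$ if there is none. When $T_k<\infty$, we put $X_k=U_{T_k}$ and call $G_k=T_{k+1}-T_k$ the $k$-th \emph{silence}.

We fix $w>0$ no larger than any positive influence or any $a(i)$, and call a state \emph{excited} if some coordinate is at least $w$. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the net and on $a$, but not on time variables or on the starting state $u$.

\subsection{Wait times and cycle times}
A neuron left alone with potential $v$ stays silent up to time $t$ with probability
\[
  S_i(v,t)=\exp\Big(-\int_0^t\phi_i(V_i(v,s))\,ds\Big).
\]
Condition (1) gives
\begin{equation}\label{eq:cocycle}
  S_i(v,s+t)=S_i(v,s)\,S_i(V_i(v,s),t).
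\end{equation}
Given $0<v\le v'$, choose $s$ with $V_i(v',s)\le v$. Then, for all $t$,
\begin{equation}\label{eq:compare}
  S_i(v',s)\,S_i(v,t)\le S_i(v',t)\le S_i(v,t).
\end{equation}
So a change of starting potential changes the tail only by a bounded factor.

Let $(\tau_i)_{i\in I}$ be independent variables in $(0,\infty]$ with $\PP(\tau_i>t)=S_i(1,t)$. The \emph{cycle time} of a strong component $C$ of $D$ is
\[
  \xi_C=\min_Z\max_{i\in Z}\tau_i,
\]
where $Z$ runs over the directed cycles of $D[C]$. If $C$ is a single neuron, then $\xi_C=\infty$. Put
\[
  \Psi_C(t)=\PP(\xi_C>t),\qquad m_C(t)=\EE(\xi_C\wedge t)=\int_0^t\Psi_C(r)\,dr,
\]
and note that $t/m_C(t)$ is non-decreasing and at least $1$.

A \emph{feedback vertex set} of a digraph is a set of vertices that meets every directed cycle. We have $\xi_C>t$ exactly when $\{i\in C:\tau_i>t\}$ is a feedback vertex set of $D[C]$. Hence, by~\eqref{eq:compare}, for each fixed $v>0$,
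\begin{equation}\label{eq:psi}
  \Psi_C(t)\asymp\max_F\prod_{i\in F}S_i(v,t),
\end{equation}
where $F$ runs over the feedback vertex sets of $D[C]$.

\subsection{Earlier work}
In this notation, \cite[Theorem~4.3]{Cor} says that the net dies almost surely if $\PP(\xi_C=\infty)>0$ for every $C$, and survives almost surely otherwise. For a related model with electrical synapses, Duarte and Ost~\cite{DO} prove death under exponential leakage when the rate function is differentiable at $0$, and Harris ergodicity when there is no leakage. For complete nets with exponential decay and random influences, Robert and Touboul~\cite[Theorem~1]{RT} prove death when $\int_0^1\phi(v)v^{-1}dv<\infty$, and Harris ergodicity when $\phi(0)>0$ and the influences are bounded. To our knowledge, the firing rate of nets that survive with decaying potentials and without spontaneous firing has not been determined before.

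We borrow several ideas. Reaching low potentials and then using a topological order comes from~\cite{Cor}. Erasing the past by making all neurons fire in turn is used in~\cite{DO,RT}. That the renewal function of a positive variable $\xi$ has order $t/\EE(\xi\wedge t)$ is due to Erickson~\cite{Eri}. A renewal process restarted by another one, which resembles a chain of two components, is studied by Godr\`eche and Luck~\cite{GoL}. In other settings, feedback vertex sets control deterministic regulatory networks~\cite{FMKS}, and a knapsack problem gives the tail exponent of a fluid queue~\cite{ZBM}.

\section{Strongly connected nets}\label{sec:strong}

In this section, except in Lemma~\ref{lem:force}, we suppose that $D$ is strongly connected and $n\ge2$, and we drop the subscript $C$. Every state $X_k$ with $k\ge1$ is then excited.

\subsection{Forcing discharges}
Call a sequence of neurons $v_0,v_1,\dots,v_l$ \emph{admissible} if, for each $j\ge1$, there is $j'<j$ such that $v_{j'}$ has an arc to $v_j$ and $v_j\notin\{v_{j'+1},\dots,v_{j-1}\}$. Every walk in $D$ is admissible.

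\begin{lemma}\label{lem:force}
In a net with any digraph, assign to each neuron $v$ a finite admissible sequence with $v_0=v$. There are $c>0$ and $M<\infty$ such that, from every excited state $u$, the following hold together with probability at least $c$.
\begin{enumerate}
\item[(a)] In $(0,\frac12]$, each neuron with $u(i)\ge w$ fires exactly once, and no other neuron fires.
\item[(b)] If $v$ is the last of them, the discharges in $(\frac12,1]$ are exactly the terms $v_1,\dots,v_l$ of the sequence of $v$, in order.
\item[(c)] All potentials are at most $M$ during $[\frac12,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l_0$ bound the lengths of the sequences, and put
\[
  M=w+(n+l_0)\max_{i,j}W_{i\to j},\qquad
  \lambda=\max_i\phi_i(M),\qquad
  \epsilon=\min_i\phi_i(V_i(w,1))>0.
\]
Suppose that $e_{i,1}<\epsilon/2$ and $e_{i,2}>\lambda$ whenever $u(i)\ge w$, and that $e_{i,1}>\lambda$ for the other neurons. This event has probability bounded below. Until a discharge forbidden by (a) occurs, there are at most $n$ discharges. So the neurons that started below $w$ or have already fired have rate at most $\lambda$, and none of them reaches its threshold by time $\frac12$. Every other neuron has rate at least $\epsilon$, so it fires before time $\frac12$. Thus (a) has probability bounded below.

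Together, (a) and (b) imply (c). Condition on a history up to time $\frac12$ that satisfies (a). By admissibility, each $v_j$ has rate at least $\epsilon$ when its turn comes. The density of (b) at the times $\frac12<t_1<\dots<t_l\le1$ is therefore at least $\epsilon^le^{-n\lambda}$. Integrating over these times finishes the proof.
\end{proof}

Let $\kappa$ be the least $k$ such that every neuron occurs among the first $k$ discharges. If there is no such $k$, put $\kappa=T_\kappa=\infty$.

\begin{lemma}\label{lem:sweep}
There are constants $c>0$, $L$ and $M$ with the following property. For every feedback vertex set $F$ and every excited state $u$, with $\PP_u$-probability at least $c$ we have $T_\kappa\le1<T_L$, and the state just after the last discharge in $(0,1]$ is bounded by $M$ and vanishes outside $F$. Consequently, for excited $u$ and $r\ge0$,
\begin{equation}\label{eq:lower}
  \PP_u(T_k<\infty\text{ and }G_k>r\text{ for some }1\le k<L)\gtrsim\Psi(r),
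\end{equation}
and, for every state $u$,
\begin{equation}\label{eq:kappa}
  \EE_u\,\#\{k\ge1:k<\kappa,\ T_k<\infty\}\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
Begin the sequence of $v$ with a walk from $v$ whose later terms include every neuron. Then go through the acyclic digraph $D-F$ in topological order, and append a neuron if one of its in-neighbours has appeared since its own last appearance. The sequence is admissible. When it is carried out, each neuron outside $F$ has potential zero after its turn and receives nothing afterwards. Since there are finitely many $F$, Lemma~\ref{lem:force} gives the first assertion.

On that event, the conditional probability of no discharge in $(1,1+r]$ is at least $\prod_{i\in F}S_i(M,r)$. Choosing the best $F$ and using~\eqref{eq:psi} gives~\eqref{eq:lower}. Finally, the Markov property gives $\PP_u(T_{1+jL}<\infty,\ \kappa>1+jL)\le(1-c)^j$, which implies~\eqref{eq:kappa}.
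\end{proof}

\subsection{Distribution of silences}
We now look for an upper bound that matches~\eqref{eq:lower}. The support of the state is a feedback vertex set once every neuron has fired. The difficulty is that some of its neurons may have been decaying for a long time, which makes a further long silence likely. The next lemma controls this effect.

For $B\subset I$, let $\partial B$ be the set of neurons outside $B$ that have an arc into $B$.

\begin{lemma}\label{lem:avoid}
Let $B\ne\emptyset$, and let $A_l$ be the event that $T_l<\infty$ and none of the first $l$ discharges comes from $B\cup\partial B$. There is $\rho<1$ such that, for every state $u$ and every $l\ge0$,
\[
  \EE_u\Big[\prod_{i\in B}S_i(u(i),T_l)^{-1};\,A_l\Big]\lesssim\rho^l.
\]
\end{lemma}

\begin{proof}
The case $B=I$ is trivial. Otherwise, delete $B$ and run the remaining net with the same thresholds. Let $T'_l$ be the time of its $l$-th discharge, and let $A'_l$ be the event that $T'_l<\infty$ and its first $l$ discharges avoid $\partial B$. Up to a null set, $A_l$ occurs exactly when $A'_l$ occurs and
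\[
  e_{i,1}>-\log S_i(u(i),T'_l)\qquad\text{for all }i\in B,
\]
and in that case $T_l=T'_l$. These thresholds are independent of the reduced net. So the expectation in the statement equals $\PP_u(A'_l)$.

By strong connectivity, every neuron of the reduced net has a path to $\partial B$ inside that net. In particular, a discharge from outside $\partial B$ leaves the reduced net excited. Lemma~\ref{lem:force}, applied to these paths, shows that with probability at least some $c>0$ one of the next $2n$ discharges comes from $\partial B$. Hence $\PP_u(A'_{1+2nj})\le(1-c)^j$.
\end{proof}

For $v>0$, put
\[
  \psi_i(v)=\sup_{t\ge0}\frac{S_i(v,t)}{S_i(w,t)}.
\]
This is finite by~\eqref{eq:compare}, and it equals $1$ when $v\ge w$. By~\eqref{eq:cocycle},
\begin{equation}\label{eq:weight}
  \psi_i(V_i(v,s))\le\psi_i(v)/S_i(v,s).
\end{equation}
Let $Q_k$ be the set of neurons that, at time $T_k$, have received a positive influence and have not fired since. For $k\ge1$ and $B\subset I$, define
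\[
  Y_k^B=\prod_{i\in B}\psi_i(X_k(i))\quad\text{if $T_k<\infty$ and $B\subset Q_k$,}
  \qquad Y_k^B=0\quad\text{otherwise.}
\]

\begin{proposition}\label{prop:upper}
Uniformly over all states $u$, integers $K\ge1$, times $t\in(0,\infty]$ and $r\ge0$, and sets $B\subset I$, we have
\begin{align}
  \sum_{k=1}^K\EE_u[Y_k^B;\,T_k<t]&\lesssim\sum_{k=1}^K\PP_u(T_k<t),\label{eq:Y}\\
  \sum_{k=1}^K\PP_u(k\ge\kappa,\ T_k<t,\ G_k>r)&\lesssim\Psi(r)\sum_{k=1}^K\PP_u(T_k<t).\label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
We prove~\eqref{eq:Y} by induction on $|B|$. For $B=\emptyset$ the two sides are equal. Suppose that $\emptyset\ne B\subset Q_k$, and let $j\le k$ be the index of the last discharge that gives a positive influence to some neuron $b\in B$. No neuron of $B$ fires at the indices $j+1,\dots,k$, because it would then be missing from $Q_k$. So these discharges avoid $B\cup\partial B$, an event that we call $A_{j,k}$, and $B\subset Q_j$. Since $X_j(b)\ge w$, we have $Y_j^B=Y_j^{B\setminus\{b\}}$. The potentials in $B$ only decay between $T_j$ and $T_k$, so~\eqref{eq:weight} gives
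\[
  Y_k^B\,\One_{\{T_k<t\}}\le
  \sum_{j=1}^k\sum_{b\in B}Y_j^{B\setminus\{b\}}\,\One_{\{T_j<t\}}\,
  \frac{\One_{A_{j,k}\cap\{T_k<\infty\}}}{\prod_{i\in B}S_i(X_j(i),T_k-T_j)}.
\]
By Lemma~\ref{lem:avoid}, the conditional expectation of the fraction given the history up to $T_j$ is $\lesssim\rho^{k-j}$. Summing over $k$ and using the induction hypothesis proves~\eqref{eq:Y}.

Now let $k\ge\kappa$ and $T_k<\infty$. Then $Q_k=\supp X_k$. This is a feedback vertex set: on any directed cycle, the successor of the neuron that fired last belongs to $Q_k$. Given the history up to $T_k$, the probability that $G_k>r$ is therefore
\[
  \prod_{i\in Q_k}S_i(X_k(i),r)\le Y_k^{Q_k}\prod_{i\in Q_k}S_i(w,r)
  \lesssim\Psi(r)\sum_{B\subset I}Y_k^B.
\]
Thus~\eqref{eq:upper} follows from~\eqref{eq:Y}.
\end{proof}

\subsection{Number of discharges}
To pass to other digraphs we need to know how the discharges are spread at every time scale. Let $\ell_u(s,t)$ be the $\PP_u$-expectation of the length of $[0,t]\cap\bigcup_{k\ge0}[T_k,T_k+s]$.

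\begin{proposition}\label{prop:count}
For every state $u$ and every $t>0$, we have $\EE_uN(t)\lesssim t/m(t)$. For excited $u$, $s\ge1$ and $t>0$, we have
\[
  \ell_u(s,t)\asymp\frac{t\,m(s\wedge t)}{m(t)}.
\]
Both statements also hold for a net with one neuron.
\end{proposition}

\begin{proof}
A single neuron fires at most once and has $m(t)=t$, so that case is clear.

For $k\ge1$ with $T_k<\infty$ and any $s>0$, let $J_k=[T_k,\,T_{k+L}\wedge(T_k+s))$. Each point lies in at most $L$ of these intervals. By~\eqref{eq:lower}, the conditional expectation of the length $|J_k|$ given the history up to $T_k$ is $\gtrsim m(s)$. Taking $s=t$, we get
\[
  m(t)\,\EE_uN(t)\lesssim\EE_u\sum_{k\ge1}|J_k|\,\One_{\{T_k\le t\}}\le2Lt,
\]
which is the first statement.

In the second statement both sides equal $t$ when $t\le s$, so let $t>s$. By~\eqref{eq:kappa}, and by~\eqref{eq:upper} integrated over $r\in[0,s]$,
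\[
  \ell_u(s,t)\le s+\EE_u\sum_{k\ge1}(G_k\wedge s)\One_{\{T_k<t\}}
  \lesssim s+m(s)\,\EE_uN(t)\lesssim\frac{t\,m(s)}{m(t)}.
\]
The last step uses $s/m(s)\le t/m(t)$.

For the lower bound, let $K=\lfloor\epsilon t/m(t)\rfloor$, where $\epsilon>0$ is a constant chosen below. If $t\le4s$ or $K=0$, the bound $\ell_u(s,t)\ge s$ suffices, so suppose that neither holds. On the event $\{T_\kappa\le1,\ T_K>t/2\}$,
\[
  \sum_{k=1}^K(G_k\wedge t)\,\One_{\{k\ge\kappa,\ T_k<\infty\}}\ge t/4.
\]
By~\eqref{eq:upper}, this sum has expectation $\lesssim Km(t)\le\epsilon t$. With $c$ as in Lemma~\ref{lem:sweep}, choose $\epsilon$ so small that Markov's inequality bounds the probability of the event by $c/2$. Since $\PP_u(T_\kappa\le1)\ge c$, we get $\PP_u(T_K\le t/2)\ge c/2$. The intervals $J_k$ with $T_k\le t/2$ lie in the set measured by $\ell_u(s,t)$. Therefore
\[
  L\,\ell_u(s,t)\ge\sum_{k=1}^K\EE_u[\,|J_k|;\,T_k\le t/2]\gtrsim K\,m(s)\gtrsim\frac{t\,m(s)}{m(t)}.\qedhere
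\]
\end{proof}

\section{Other digraphs}

We now let $D$ be arbitrary. Informally, a strong component $C$ behaves like a renewal process with wait time $\xi_C$ that is restarted whenever it receives an influence from outside.

\subsection{The general formula}
Let $\cH$ be the set of non-decreasing functions $h\colon(0,\infty)\to(0,\infty)$ such that $h(x)/x$ is non-increasing, and is constant on $(0,1]$. It contains $h_s(x)=x\wedge s$ for every $s\in[1,\infty]$. For a strong component $C$, define the positive linear operator
\[
  \cK_Ch(t)=\frac{t}{m_C(t)}\,\EE\,h(\xi_C\wedge t).
\]
Thus $\cK_Ch_s(t)=t\,m_C(s\wedge t)/m_C(t)$ is the expression in Proposition~\ref{prop:count}. If $C$ is a single neuron, then $\cK_C$ is the identity.

\begin{lemma}\label{lem:H}
Let $h\in\cH$. Then $\cK_Ch\in\cH$ and $\cK_Ch\ge h$. Moreover, there is a finite measure $\nu$ on $[1,\infty]$ such that $h\le\int h_s\,\nu(ds)\le2h$.
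\end{lemma}

\begin{proof}
The function $\cK_Ch$ is a product of non-decreasing functions, and it equals $h$ on $(0,1]$. The ratio $\EE h(\xi_C\wedge t)/\EE(\xi_C\wedge t)$ is at least $h(t)/t$, so $\cK_Ch\ge h$. When $t$ is increased, the numerator of this ratio grows by at most $h(t)/t$ times the growth of the denominator. So the ratio is non-increasing, and $\cK_Ch\in\cH$.

Next, let
\[
  g(x)=\min\Big\{h(1)x,\ \inf_{y\ge1}h(y)(1+x/y)\Big\}.
\]
This function is concave and non-decreasing, it is linear on $(0,1]$, and $h\le g\le2h$. Define $\nu$ by letting $\nu((x,\infty])$ be the right derivative of $g$ at $x$. Then $g=\int h_s\,\nu(ds)$.
\end{proof}

A \emph{chain to $i$} is a sequence $C_1,\dots,C_k$ of distinct strong components, each with an arc to the next, such that $i\in C_k$.

\begin{theorem}\label{thm:general}
Under the standing assumptions, for every neuron $i$ and all $t\ge1$,
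\[
  \EE N_i(t)\asymp\max_{C_1,\dots,C_k}\ (\cK_{C_1}\cK_{C_2}\cdots\cK_{C_k}h_1)(t),
\]
where the maximum is over the chains to $i$. In particular, if $D$ is strongly connected, then $\EE N_i(t)\asymp t/\EE(\xi\wedge t)$.
\end{theorem}

\begin{proof}
Build the process from the thresholds one component at a time, in topological order. Given the evolution of the components before $C$, the component $C$ evolves as an isolated net between consecutive discharges of $\partial C$, and it starts each such period in an excited state. By Proposition~\ref{prop:count} and induction, bounded time intervals contain finitely many discharges.

For $J\subset I$, the discharges of $J$ cut $[0,t]$ into pieces. Let $\Gamma_Jh(t)$ be the expected sum of $h$ over the lengths of these pieces. Thus $\Gamma_\emptyset h=h$, and we write $\Gamma_i$ for $\Gamma_{\{i\}}$. Let $\Lambda_J(s)$ be the union of the intervals $[y,y+s]$, where $y$ is $0$ or the time of a discharge of $J$. Then
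\[
  \Gamma_Jh_s(t)=\EE\,|\Lambda_J(s)\cap[0,t]|.
\]
By Lemma~\ref{lem:H}, a comparison between positive linear expressions in $h$ holds uniformly on $\cH$ once it holds uniformly for the functions $h_s$. We first compare the operators $\Gamma_J$, then derive a recursion for them, and finally return to $N_i$.

\medskip
\emph{First step.} If $J\ne\emptyset$, then $\Lambda_J(s)=\bigcup_{j\in J}\Lambda_j(s)$. Hence
\begin{equation}\label{eq:union}
  \Gamma_Jh\asymp\sum_{j\in J}\Gamma_jh\qquad(h\in\cH).
\end{equation}
We claim also that
\begin{equation}\label{eq:path}
  \Gamma_jh\lesssim\Gamma_ih\qquad(h\in\cH)\quad\text{whenever $D$ has a path from $j$ to $i$.}
\end{equation}
It suffices to treat a single arc and $h=h_s$ with $1\le s<t$, since both sides equal $t$ when $t\le s$. After a discharge of $j$, neuron $i$ fires within one unit of time with conditional probability at least $c=1-S_i(w,1)>0$. Applying this to the first discharge of $j$ in $[x-s,x]$ gives
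\[
  \PP(x+1\in\Lambda_i(s+1))\ge c\,\PP(x\in\Lambda_j(s))
\]
for $x>s$, and the inequality is trivial for $x\le s$. Integrating over $x\in[0,t]$, we get
\[
  c\,\Gamma_jh_s(t)\le\Gamma_ih_{s+1}(t+1)\le1+2\Gamma_ih_s(t)\le3\Gamma_ih_s(t).
\]

\medskip
\emph{Second step.} Let $C$ be the component of $i$. Applying Proposition~\ref{prop:count} conditionally on each piece cut by $\partial C$ gives $\Gamma_{C\cup\partial C}h_s\asymp\Gamma_{\partial C}\cK_Ch_s$. Every neuron of $C\cup\partial C$ has a path to $i$. So~\eqref{eq:union} and~\eqref{eq:path} yield
\begin{equation}\label{eq:recursion}
  \Gamma_ih\asymp\Gamma_{C\cup\partial C}h\asymp\Gamma_{\partial C}\cK_Ch\qquad(h\in\cH).
\end{equation}
The last expression is $\cK_Ch$ if $\partial C=\emptyset$. Otherwise it is comparable to $\max_{j\in\partial C}\Gamma_j\cK_Ch$, because $\cK_Ch\in\cH$. By induction, $\Gamma_ih$ is comparable to the maximum of $\cK_{C_1}\cdots\cK_{C_k}h$ over the chains to $i$ with $\partial C_1=\emptyset$. Every chain extends backwards to such a chain, and by Lemma~\ref{lem:H} this does not decrease its value. So the maximum may be taken over all chains to $i$.

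\medskip
\emph{Third step.} It remains to show that $\EE N_i(t)\asymp\Gamma_ih_1(t)$ for $t\ge1$. Since $\EE N_i(1)\ge1-S_i(w,1)$, we have $\Gamma_ih_1(t)\le1+\EE N_i(t)\lesssim\EE N_i(t)$.

Conversely, by Proposition~\ref{prop:count}, a piece of length $x$ cut by $\partial C$ contains on average $\lesssim x/m_C(x)\lesssim1+\cK_Ch_1(x)$ discharges of $i$. Hence
\[
  \EE N_i(t)\lesssim1+\sum_{j\in\partial C}\EE N_j(t)+\Gamma_{\partial C}\cK_Ch_1(t).
\]
By induction on the components, \eqref{eq:path} and~\eqref{eq:recursion}, each term on the right is $\lesssim\Gamma_ih_1(t)$.
\end{proof}

\begin{corollary}\label{cor:rate}
Consider the strong components from which $i$ can be reached, including its own. If one of them has $\EE\xi_C<\infty$, then $\EE N_i(t)\asymp t$ for $t\ge1$. Otherwise $\EE N_i(t)=o(t)$. Moreover, $\EE N_i(t)$ is bounded if and only if all of them have $\PP(\xi_C=\infty)>0$.
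\end{corollary}

\begin{proof}
By Lemma~\ref{lem:H}, a chain that contains $C$ has value at least $\cK_Ch_1(t)=m_C(1)\,t/m_C(t)$. This has order $t$ if $\EE\xi_C<\infty$, and it is unbounded if $\xi_C<\infty$ almost surely.

In the other direction, every member of $\cH$ is $O(t)$. If $h(x)\le\epsilon x+b$ for all $x$, then $\cK_Ch(t)\le\epsilon t+b\,t/m_C(t)$. So $\cK_C$ preserves the property of being $o(t)$ when $\EE\xi_C=\infty$, and it preserves boundedness when $\PP(\xi_C=\infty)>0$.
\end{proof}

\subsection{Power law wait times}\label{sec:power}
Say that neuron $i$ has \emph{index} $\alpha_i\in[0,\infty)$ if $S_i(1,t)\asymp t^{-\alpha_i}$ for $t\ge1$, and index $\infty$ if $S_i(1,t)$ decays faster than every power of $t$.

For example, suppose that $V'=-\mu V^\gamma$ with $\mu>0$ and $\gamma\ge1$, and that $\phi(v)=\beta v^r(1+O(v))$ as $v\to0$, with $\beta,r>0$. This covers the exponential, rational and monomial rate functions of~\cite{Cor}. From
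\[
  -\log S(v,t)=\frac1\mu\int_{V(v,t)}^v\frac{\phi(x)}{x^\gamma}\,dx
\]
we see that the index is $0$ if $r>\gamma-1$ and $\infty$ if $r<\gamma-1$. If $r=\gamma-1$, then $V(v,t)=(v^{-r}+r\mu t)^{-1/r}$, the index is $\alpha=\beta/(r\mu)$, and $t^\alpha S(v,t)$ has a finite positive limit for each $v>0$. Reciprocal decay with a linear rate is the case $\gamma=2$, $r=1$.

The \emph{weight} of a set $F$ of neurons is $\sum_{i\in F}\alpha_i$. Let $\theta_C$ be the least weight of a feedback vertex set of $D[C]$.

\begin{corollary}\label{cor:power}
Suppose that every neuron has an index. Let $\theta$ be the largest $\theta_C$ among the components from which $i$ can be reached. Let $d$ be the largest number of components with $\theta_C=\theta$ in a chain to $i$. Then, for large $t$,
\[
  \EE N_i(t)\asymp
  \begin{cases}
    1, & \text{if }\theta=0;\\
    t^\theta(\log t)^{d-1}, & \text{if }0<\theta<1;\\
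    t\,(\log\log t)^{d-1}/\log t, & \text{if }\theta=1;\\
    t, & \text{if }\theta>1.
  \end{cases}
\]
\end{corollary}

\begin{proof}
Write $\sigma=\theta_C$. By~\eqref{eq:psi}, we have $\Psi_C(x)\asymp\min\{1,x^{-\sigma}\}$ if $\sigma<\infty$, and $\Psi_C$ decays faster than every power otherwise. So the cases $\theta=0$ and $\theta>1$ follow from Corollary~\ref{cor:rate}.

For $h\in\cH$ we have $\EE h(\xi_C\wedge t)=\int_0^t\Psi_C\,dh$. If $\sigma=0$, this gives $\cK_Ch\asymp h$. Otherwise we integrate by parts and use $h(t/2)\ge h(t)/2$ to absorb the boundary term. For $t\ge2$ we get
\[
  \cK_Ch(t)\asymp t^\sigma\int_1^t\frac{h(x)}{x^{1+\sigma}}\,dx\quad(0<\sigma<1),\qquad
  \cK_Ch(t)\asymp\frac{t}{\log t}\int_1^t\frac{h(x)}{x^2}\,dx\quad(\sigma=1).
\]
Denote the function in the statement by $f_{\theta,d}$, and suppose that $h\asymp f_{\eta,j}$ at infinity, with $\eta,\sigma\in[0,1]$. By the formulas above, $\cK_Ch$ has the order of $f_{\eta,j}$ if $\sigma<\eta$, of $f_{\eta,j+1}$ if $\sigma=\eta$, and of $f_{\sigma,1}$ if $\sigma>\eta$. Start from $h_1\asymp f_{0,1}$, follow each chain, and apply Theorem~\ref{thm:general}.
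\end{proof}

\begin{remark}
These orders do not depend on the sizes of the positive influences, but they are sensitive to the digraph. Take $d\ge2$ disjoint cycles $\{x_j,y_j\}$ of length two, joined by arcs from $x_j$ to $x_{j+1}$, and let every neuron have index $\alpha\in(1/d,1)$. The expected number of discharges has order $t^\alpha(\log t)^{d-1}$. Adding one arbitrarily weak arc from $x_d$ to $x_1$ creates a single component with $\theta=d\alpha>1$, and the order becomes $t$.
\end{remark}

\begin{corollary}\label{cor:np}
Given a digraph $D$ and a positive integer $q$, consider the net with influence $1$ on each arc, initial potentials $1$, decay $V'=-V^2$ and rate function $\phi(v)=v/q$. Deciding whether $\EE N(t)=o(t)$ is NP-complete, even when $D$ is symmetric and connected.
\end{corollary}

\begin{proof}
Every neuron has index $1/q$. By Corollary~\ref{cor:power}, we have $\EE N(t)=o(t)$ exactly when each strong component has a feedback vertex set of size at most $q$. This property is in NP. The feedback vertex sets of a symmetric digraph are the vertex covers of the underlying graph. Vertex cover is NP-complete~\cite{Karp}. It remains so for connected graphs, because adding a vertex adjacent to all others raises the optimum by exactly one.
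\end{proof}

\section{Limit laws}

We return to a strongly connected net with $n\ge2$, and we suppose that $\xi<\infty$ almost surely. The support of $U_t$ is a feedback vertex set at all times, because it starts as $I$ and a discharge on a cycle gives positive potential to the next neuron of the cycle. By~\eqref{eq:compare} and~\eqref{eq:psi}, all silences are then finite almost surely.

\subsection{Regeneration}
We cut the sequence of discharges into independent blocks, using the splitting method of Athreya and Ney~\cite{AN} and Nummelin~\cite{Num}.

Fix a walk $z_1,\dots,z_p$ that visits every neuron. Apply Lemma~\ref{lem:force} to walks of positive length that end at an in-neighbour of $z_1$. With $M$ as given there, let
\[
  \cO=\{u:u(z_1)\ge w,\ \max_iu(i)\le M\}.
\]
From any excited state, the chain $(X_k)$ visits $\cO$ within a bounded number of steps with probability bounded below. From a state in $\cO$, consider the event that the next $p$ discharges are $z_1,\dots,z_p$. As in Lemma~\ref{lem:force}, the joint density of this event and of the $p$ waits is at least a constant $\eta\in(0,1)$ on $(0,1)^p$.

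We may therefore generate the process as follows. Whenever $X_k\in\cO$ and no trial is in progress, we start a \emph{trial} that lasts $p$ discharges. With probability $\eta$ it succeeds, and then these discharges are $z_1,\dots,z_p$, with independent waits uniform on $(0,1)$. Otherwise they are drawn from the residual law.

Let $k_1<k_2<\cdots$ be the indices at which successful trials start. The $j$-th \emph{block} consists of the discharges $k_j+1,\dots,k_{j+1}$ and the silences that precede them. A successful trial resets every neuron, so $X_{k_j+p}$ is a function of the $p$ uniform waits alone. Hence the blocks are independent and identically distributed, and they are independent of what precedes the first one. Let $\Delta$ be the duration of a block, $R$ its number of discharges, and $R_i\ge1$ its number of discharges of $i$. From any index, a success occurs within a bounded number of steps with conditional probability bounded below. So $R$ has an exponentially decaying tail.

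From the second block on, the states during a block are functions of that block and the previous one. Define a probability law $\pi$ for a pair $(X,G)$ by
\[
  \pi(f)=\frac1{\EE R}\,\EE\sum_{k=k_2}^{k_3-1}f(X_k,G_k).
\]
The law of large numbers, applied to even and odd blocks separately, gives
\begin{equation}\label{eq:lln}
  \frac1K\sum_{k=1}^Kf(X_k,G_k)\longrightarrow\pi(f)\quad\text{almost surely}
\end{equation}
for every Borel function $f\ge0$. Taking expectations for bounded $f$ shows that
\begin{equation}\label{eq:cond}
  \pi(G>r\mid X)=\prod_{i\in\supp X}S_i(X(i),r).
\end{equation}

\begin{theorem}\label{thm:ergodic}
Suppose that $D$ is strongly connected, $n\ge2$ and $\xi<\infty$ almost surely. Then the limiting proportion of silences longer than $r$ satisfies $\pi(G>r)\asymp\PP(\xi>r)$, and each $N_i(t)/t$ converges almost surely to a constant.

If $\EE\xi<\infty$, these constants are positive and $(U_t)$ has a stationary law that gives no mass to the zero state. If $\EE\xi=\infty$, they are zero and the point mass at the zero state is the only stationary law.
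\end{theorem}

\begin{proof}
Take expectations in~\eqref{eq:lln}. Then~\eqref{eq:lower}, applied at each $X_k$, gives $\pi(G>r)\gtrsim\Psi(r)$, while~\eqref{eq:kappa} and~\eqref{eq:upper} give $\pi(G>r)\lesssim\Psi(r)$. Thus $\EE\Delta=\EE R\int_0^\infty\pi(G>r)\,dr$ is finite exactly when $\EE\xi$ is. The law of large numbers for blocks gives $N_i(t)/t\to\EE R_i/\EE\Delta$.

Suppose that $\EE\Delta<\infty$. Let $\Pi$ be the expected occupation measure of $(U_t)$ during the second block, divided by $\EE\Delta$. It gives no mass to the zero state. For bounded Borel $f$, the law of large numbers gives $t^{-1}\int_0^t\EE f(U_x)\,dx\to\Pi(f)$. A time shift does not change this limit, so $\Pi$ is stationary.

Suppose that $\EE\xi=\infty$. Under any stationary law, Proposition~\ref{prop:count} gives $\EE N(1)=\EE N(t)/t\lesssim1/m(t)$ for all positive integers $t$. So $\EE N(1)=0$, which forces all potentials to vanish.
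\end{proof}

\begin{remark}
For a complete net with decay $V(v,t)=ve^{-t}$ and a common rate function, the condition $\EE\xi<\infty$ reads
\[
  \int_0^\infty\exp\Big(-(n-1)\int_{e^{-t}}^1\frac{\phi(v)}{v}\,dv\Big)\,dt<\infty.
\]
For deterministic influences, this decides the existence of a non-trivial stationary law in the range between the two cases of~\cite[Theorem~1]{RT}. If $\phi(v)=\alpha/\log(1/v)$ near $0$, the condition is $(n-1)\alpha>1$.
\end{remark}

\subsection{The state at a late time}
We can now describe how a strongly connected net with power law wait times behaves when its firing rate is zero.

\begin{theorem}\label{thm:limit}
Suppose that $D$ is strongly connected and $n\ge2$. Suppose that each neuron has an index $\alpha_i\in(0,\infty)$, and that $t^{\alpha_i}S_i(v,t)$ has a finite positive limit $c_i(v)$ for every $v>0$. Suppose finally that the least weight $\theta$ of a feedback vertex set is at most $1$.

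Then there are constants $b_F>0$, indexed by the feedback vertex sets of weight $\theta$, for which the following hold with $b=\sum_Fb_F$ and $q_i=\EE R_i/\EE R>0$.
\begin{enumerate}
\item[(a)] For each such $F$, we have $\PP(\supp U_t=F)\to b_F/b$ as $t\to\infty$. In particular, $\supp U_t$ is a feedback vertex set of least weight with probability tending to $1$.
\item[(b)] If $\theta<1$, then
\[
  \big(t^{-\theta}N_i(t)\big)_{i\in I}\longrightarrow\frac{Z^{-\theta}}{b\,\Gamma(1-\theta)}\,(q_i)_{i\in I}\quad\text{in law},
\]
where $\Gamma$ is Euler's function and $\EE e^{-\lambda Z}=e^{-\lambda^\theta}$, so that $Z^{-\theta}$ has a Mittag-Leffler law.
\item[(c)] If $\theta=1$, then $N_i(t)\log t/t\to q_i/b$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The first step finds the tail of a silence with given support. The second shows that a long block consists essentially of one silence. The third applies renewal theory to the blocks.

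\medskip
\emph{First step.} Under $\pi$, the support of $X$ is a feedback vertex set. Fix such a set $F$, of weight $\alpha(F)$. For $k\ge\kappa$, the value at $X_k$ of the function
\[
  u\longmapsto\One_{\{\supp u=F\}}\prod_{i\in F}\psi_i(u(i))
\]
is at most $Y_k^F$. By~\eqref{eq:Y}, \eqref{eq:lln} and Fatou's lemma, this function is $\pi$-integrable. Also $r^{\alpha_i}S_i(v,r)\lesssim\psi_i(v)$, uniformly in $r$ and $v$. So~\eqref{eq:cond} and dominated convergence give
\[
  r^{\alpha(F)}\,\pi(G>r,\ \supp X=F)\longrightarrow
  \int_{\{\supp X=F\}}\prod_{i\in F}c_i(X(i))\,d\pi<\infty.
\]
If $\alpha(F)=\theta$, call this limit $b_F$. In that case no proper subset of $F$ is a feedback vertex set, because all indices are positive. Lemma~\ref{lem:sweep} then gives $\pi(\supp X=F)\ge c/L$, so $b_F>0$. Putting $b_F=0$ for all other subsets of $I$, we have
\begin{equation}\label{eq:bF}
  r^\theta\,\pi(G>r,\ \supp X=F)\longrightarrow b_F\qquad\text{for every }F\subset I.
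\end{equation}

\medskip
\emph{Second step.} Consider the second block. Its first $p$ silences are shorter than $1$. After its $p$-th discharge, every positive potential is at least $\delta=\min_iV_i(w,p)$, and $\delta\le w$. From then on the net has its usual law, so we can realize it with new thresholds. We bound the probability that two of its next $K$ silences exceed $r\ge1$.

Suppose that neuron $i$ has positive potential at the start of such a silence. At some moment while its current threshold was in use, its potential was at least $\delta$, and it did not fire during the following time $r$. So that threshold exceeds $-\log S_i(\delta,r)$. For a given threshold, this has probability $S_i(\delta,r)\lesssim r^{-\alpha_i}$.

The later of the two silences provides such a threshold for every neuron of a feedback vertex set. The neuron that ends the earlier silence provides one more, which is distinct from the others because it has been used up. All of them are among the $e_{i,l}$ with $l\le K$. By independence and a union bound, the probability in question is
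\[
  \lesssim K^{n+1}r^{-\theta-\alpha_*},\qquad\text{where }\alpha_*=\min_i\alpha_i>0.
\]

Choose $\epsilon>0$ with $(1-\epsilon)(\theta+\alpha_*)>\theta$. For large $x$, put $r=x^{1-\epsilon}$ and $K=\lceil\log^2x\rceil$. Let $\cB_x$ be the event that $R>K$ or that the block has two silences longer than $r$. The bound above and the exponential tail of $R$ give
\begin{equation}\label{eq:bad}
  \EE[R;\cB_x]=o(x^{-\theta}).
\end{equation}
Outside $\cB_x$, the silences other than the longest add up to at most $Kr=o(x)$.

Let $H_F(x)$ be the number of silences of the block that are longer than $x$ and have support $F$. By~\eqref{eq:bF}, we have $x^\theta\,\EE H_F(x)\to b_F\EE R$. Let $g_F(x)$ be the probability that $\Delta>x$ and that the support is $F$ at time $x$ after the start of the block. For $x\ge p$, this event depends on the block alone.

Outside $\cB_x$ we have $H_F(x)\le1$. If $H_F(x)=1$ there, the long silence starts by time $Kr<x$ and so covers time $x$. Hence
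\[
  g_F(x)\ge\EE H_F(x)-\EE[R;\cB_x].
\]
In the other direction,
\[
  \sum_Fg_F(x)=\PP(\Delta>x)\le\PP(\cB_x)+\sum_F\EE H_F(x-Kr).
\]
Together with~\eqref{eq:bad}, these inequalities give
\begin{equation}\label{eq:block}
  x^\theta g_F(x)\longrightarrow b_F\,\EE R,\qquad
  x^\theta\,\PP(\Delta>x)\longrightarrow b\,\EE R.
\end{equation}

\medskip
\emph{Third step.} Let $\zeta$ be the mean measure of the starting times of the blocks. Since $\theta\le1$, we have $\EE\Delta=\infty$. By the renewal theorem~\cite[Chapter~XI]{Fel}, $\zeta([t-x_0,t])\to0$ for each fixed $x_0\ge p$. Decomposing according to the start of the block that covers $t$, we get
\begin{align*}
  \PP(\supp U_t=F)&=\int_{[0,t-x_0]}g_F(t-y)\,\zeta(dy)+o(1),\\
  1&=\int_{[0,t-x_0]}\PP(\Delta>t-y)\,\zeta(dy)+o(1).
\end{align*}
By~\eqref{eq:block}, the ratio of the two integrands is uniformly close to $b_F/b$ when $x_0$ is large. This proves (a).

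Let $B(t)$ be the number of blocks completed by time $t$. Then $N_i(t)/B(t)\to\EE R_i$ almost surely, for every $i$. We use the classical limit theorems for a renewal process whose waits have tail asymptotic to $Ax^{-\theta}$ (see~\cite[Sections VII.7, XI.5 and XIII.6]{Fel}). If $\theta<1$, then $t^{-\theta}B(t)$ converges in law to $Z^{-\theta}/(A\,\Gamma(1-\theta))$. If $\theta=1$, the sum of $j$ waits divided by $Aj\log j$ tends to $1$ in probability, so $B(t)\log t/t\to1/A$ in probability. Taking $A=b\,\EE R$ proves (b) and (c).
\end{proof}

\begin{observation}
By Section~\ref{sec:power}, the theorem applies to the reciprocal decays $V_i'=-\mu_iV_i^2$ with linear rates $\phi_i(v)=\beta_iv$, for which $\alpha_i=\beta_i/\mu_i$. For example, put identical neurons of index at most $1/n$ on the vertices of a connected graph with $n\ge2$, with influences in both directions along each edge. At a late time, the neurons at potential zero then form a maximum independent set with probability tending to one. The theorem concerns a fixed net, and it gives no bound on how the time needed grows with $n$.

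The condition $\theta\le1$ cannot be dropped from (a). Take a star with $n\ge3$ identical neurons of index greater than $1$. By Theorem~\ref{thm:ergodic}, the centre fires at a positive rate. Each of its discharges leaves the set of leaves as the support. So the net spends a positive fraction of its time on a feedback vertex set that does not have least weight.
\end{observation}

\end{document}
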